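# The Exact Approximation Threshold of Multi-Cell Random Access for Elastic and Inelastic Traffic with Minimum Rates

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine how well total utility can be maximized in polynomial time in slotted Aloha networks with many access points, arbitrary interference patterns and positive minimum rates. The inelastic stations may have any continuous non-decreasing utility. Let $\rho$ be its largest distance from its concave envelope in the logarithm of the rate. If the other stations have a non-constant utility that is concave in the log-rate, the convex relaxation behind the logarithmic dual method loses at most $\rho$ per inelastic station. We prove that guaranteeing any smaller constant is NP-hard, for *every* such pair of utilities, even on bipartite conflict graphs. With at most $D\ge2$ interferers per station, possibly one-way interference, and weighted proportionally fair elastic traffic, the exact threshold is the same distance measured in the variable $x^{1/(D+1)}$. When all stations share one utility, concavity in the log-rate is exactly the boundary between tractability and hardness of approximation. The algorithmic statements assume efficiently computable envelopes and a strictly feasible starting point.

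*Index Terms*—Random access, network utility maximization, inelastic traffic, sigmoidal utility, concave envelope, hardness of approximation.

## I. INTRODUCTION

In a random access network, the persistent probabilities of the stations determine all data rates. Network utility maximization (NUM) chooses these probabilities to maximize the sum of the utilities. Lee, Chiang and Calderbank [1] showed that the problem is convex when each utility is concave in the logarithm of the rate. The sigmoidal utilities of voice and video generally violate this condition.

Cheung, Mohsenian-Rad, Wong and Schober [2] applied the logarithmic dual method to a single cell carrying both elastic and inelastic traffic. They gave a capacity condition for optimality, and upper and lower bounds for the remaining cases. Their method extends directly to several cells. This raises the question of whether the distance between their bounds is a weakness of duality or a limit on every efficient algorithm.

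Other work on non-concave NUM gives enumeration algorithms [3], sufficient conditions for distributed optimality [4]–[6], and sum-of-squares relaxations [7]. The distance from a function to its envelope is the classical tool for bounding duality gaps [8], [9], but a large duality gap does not exclude a better algorithm. Hardness is known for sums of sigmoids under linear constraints [10] and for particular objectives in power control [11]. Sharp thresholds for a whole family of objectives are known for concave coverage [12], which is a different problem. To our knowledge, no published work gives a matching algorithm and lower bound for random access with sigmoidal utilities.

We obtain matching bounds for all continuous non-decreasing utilities, in the worst case over interference patterns and with positive minimum rates.

- Suppose the elastic utility is non-constant and concave in the log-rate. Then the guarantee of the logarithmic dual method, per inelastic station, cannot be improved by any constant unless P = NP (Theorems 1 and 2).
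- Suppose each station has at most $D\ge2$ interferers, interference may be one-way, and elastic traffic is weighted proportionally fair. Then the optimal guarantee is given by the envelope in $x^{1/(D+1)}$ (Theorems 1 and 3).
- If all stations share one utility, every violation of the condition of [1] makes the problem hard to approximate (Corollary 1). For a shared utility close to the logarithm, the loss of the relaxation is only of second order, and this order cannot be improved unless P = NP (Theorem 4).

The lower bounds start from Label Cover. Encoding such problems in continuous programs over polytopes goes back to work including [13], [14], and our random tests are a form of the biased long code [15]. The main step here is to realize the resulting linear constraints and costs with Aloha stations whose utilities are prescribed in advance.

Section II gives the model and Section III the guarantee. Section IV proves its optimality. Section V treats a shared utility, Section VI evaluates the thresholds for the utilities of [2], and Section VII concludes.

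## II. SYSTEM MODEL

There are $N$ stations, each sending to an access point (AP). Station $i$ transmits in each slot with probability $p_i$. Let $\mathcal I_i$ be the set of other stations heard by its AP. Its success probability is

$$s_i(\mathbf p)=p_i\prod_{j\in\mathcal I_i}(1-p_j).\tag{1}$$

A station may have its own AP, so the sets $\mathcal I_i$ are arbitrary. In the single cell of [2], $\mathcal I_i$ contains all other stations. When interference is mutual, the sets $\mathcal I_i$ are the neighborhoods of a *conflict graph*.

A *utility* is a continuous non-decreasing function on an interval $[x^{\min},x^{\max}]$, where $x^{\min}>0$ is rational. The interval is part of the utility, and we extend the function by a constant to the right. Given rational capacities $c_i$, the NUM problem is

$$\max_{\mathbf p\in[0,1]^N}\ F(\mathbf p)=\sum_iU_i\big(c_is_i(\mathbf p)\big)\quad\text{s.t.}\quad c_is_i(\mathbf p)\ge x_i^{\min}\ \ \forall i.\tag{2}$$

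An instance includes a rational point satisfying all rate constraints strictly, so finding a feasible point is never the difficulty. We write $\mathrm{OPT}$ for the optimal value and call $\mathrm{OPT}-F(\mathbf p)$ the *loss* of a feasible $\mathbf p$.

## III. RANDOM ACCESS WITH CONCAVE ENVELOPES

### A. The Envelope Gap

Let $\phi_D(x)=x^{1/(D+1)}$ for finite $D$, and let $\phi_\infty(x)=\ln x$. For a utility $U$, put $f=U\circ\phi_D^{-1}$. Let $\hat f$ be the least concave majorant of $f$, which is continuous and non-decreasing. The *envelope gap* is

$$\rho_D(U)=\max_y\big(\hat f(y)-f(y)\big).\tag{3}$$

Equivalently, it is the greatest height of a chord of $f$ above the graph of $f$.

We call a utility *efficient* if $\hat f$ can be evaluated to any number of bits in polynomial time and has a Lipschitz constant of polynomial bit length. This assumption is needed only for algorithms.

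### B. The Relaxation and the Dual Method

Define

$$\hat F(\mathbf p)=\sum_i\hat f_i\big(\phi_D(c_is_i(\mathbf p))\big).\tag{4}$$

The next theorem is the standard envelope argument [8], [9].

*Theorem 1:* Suppose $|\mathcal I_i|\le D$ for all $i$, where $D\le\infty$. Maximizing $\hat F$ under the constraints of (2) is a convex problem, and every maximizer has loss at most $\sum_i\rho_D(U_i)$. For efficient utilities, a feasible point with loss at most $\sum_i\rho_D(U_i)+\tau$ can be found in time polynomial in the input size and $\log(1/\tau)$.

*Proof:* For finite $D$, the function $s_i^{1/(D+1)}$ is a geometric mean of $D+1$ non-negative affine functions, after padding with ones. For $D=\infty$, $\ln s_i$ is a sum of logarithms of affine functions. Both are concave, so the feasible set is convex and $\hat F$ is concave. On the feasible set,

$$F\le\hat F\le F+\sum_i\rho_D(U_i),$$

which gives the bound. The strictly feasible point yields a feasible ball whose radius has polynomial bit length, so the ellipsoid method applies [16]. ■

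For $D=\infty$, this relaxation is what the dual method solves. Attach a price $\lambda_i$ to the constraint $y_i\le\ln(c_is_i(\mathbf p))$. Replacing $f_i$ by $\hat f_i$ does not change $\max_y(f_i(y)-\lambda_iy)$. By Slater's condition, the optimal dual value is therefore $\max\hat F$. At optimal prices, a maximizer satisfies

$$p_j=\frac{\lambda_j}{\lambda_j+\Lambda_j},\qquad \Lambda_j=\sum_{i:\,j\in\mathcal I_i}\lambda_i,\tag{5}$$

whenever the denominator is positive. In a single cell, these are the upper bound and the probabilities of [2].

## IV. OPTIMALITY OF THE GUARANTEE

In this section, $n$ *inelastic* stations have a fixed utility $U$, and the others are called *background* stations. A class of instances is *$t$-hard* if it is NP-hard to distinguish $\mathrm{OPT}\le\Theta$ from $\mathrm{OPT}\ge\Theta+tn$, given an instance and a rational $\Theta$.

Our instances have $N=O(n)$ and use a fixed finite list of utilities. Fixed piecewise linear approximations then evaluate $F$ to within any fixed positive multiple of $n$. Hence $t$-hardness excludes a polynomial-time loss guarantee of $t'n$ for every $t'<t$, unless P = NP. It also excludes polynomial-time upper and lower bounds on $\mathrm{OPT}$ that are always within $t'n$ of each other.

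### A. A Hard Covering Problem

A *covering system* consists of a finite set $\mathcal K$, an integer $B$, a family $\mathcal R$ of non-empty subsets of $\mathcal K$ called *rows*, and a family $\mathcal T$ of subsets called *tests*. Tests may be empty or repeated. The system is *$C$-bounded* if every row and test has at most $C$ elements, every element lies in at most $C$ of these sets, and $|\mathcal K|+|\mathcal R|\le C|\mathcal T|$.

Write $\mu(S)=\sum_{k\in S}\mu_k$. A *cover* is a vector $\mu\ge0$ with $\mu(R)\ge1$ for every row $R$. Its *excess* is $E(\mu)=\mu(\mathcal K)-B$.

We use the following consequence of the PCP theorem [17] and parallel repetition [18], in the regular form given by [19]. A Label Cover instance is a biregular bipartite graph with a label set for each side. Each edge $(u,w)$ has a map $\pi_{uw}$ from left labels to right labels, and is satisfied if the label of $u$ maps to the label of $w$. For each $\xi>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\xi$ can. The degrees and the label sets have sizes bounded in terms of $\xi$.

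*Lemma 1:* Let $f$ be continuous and non-decreasing on a compact interval, and extended by a constant to the right. Let its envelope gap be $\rho$, and let $0<\varepsilon<\rho$. There are rationals $a<a+L$ interior to the interval, $\theta\in(0,1)$, and $\gamma_0,\Gamma,C>0$ with the following property. Put $f_0=f(a+\theta L)$. It is NP-hard to distinguish these two cases for $C$-bounded systems.

- YES: Some $0/1$ cover has $E(\mu)=0$, has $\mu(T)=1$ for a fraction $\theta$ of the tests and $\mu(T)=0$ for the rest, and satisfies
$$\sum_Tf\big(a+L\mu(T)\big)\ge(f_0+\rho-\varepsilon)|\mathcal T|.\tag{6}$$
- NO: Every cover satisfies
$$\sum_Tf\big(a+L(\mu(T)+\gamma_0)\big)\le(f_0+\varepsilon)|\mathcal T|+\Gamma E(\mu).\tag{7}$$

In both cases, every cover satisfies

$$E(\mu)\ge0,\qquad\sum_T\mu(T)\le\theta|\mathcal T|+CE(\mu).\tag{8}$$

*Proof:* By continuity, choose $a,L,\theta$ with

$$(1-\theta)f(a)+\theta f(a+L)\ge f_0+\rho-\varepsilon.$$

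Choose $\gamma_0$ with $f(a+L(\theta+2\gamma_0))\le f_0+\varepsilon/2$, and put $A=(\max f-\min f)/\gamma_0$. Considering $z\le\theta+\gamma_0$ and $z>\theta+\gamma_0$ separately gives

$$f\big(a+L(z+\gamma_0)\big)\le f_0+\varepsilon/2+A(z-\theta)^+\qquad(z\ge0).\tag{9}$$

Fix $\zeta\in(0,1)$ with $A(3\zeta+\sqrt\zeta)\le\varepsilon/2$, and take a Label Cover instance with $\xi=\zeta^2$.

Let $\mathcal K$ be the set of vertex–label pairs, and let $B$ be the number of vertices. For each vertex, the set of its pairs is a row. For each edge $(u,w)$ and right label $\beta$, there is also a row

$$\{(w,\beta)\}\cup\{(u,\alpha):\pi_{uw}(\alpha)\ne\beta\}.\tag{10}$$

Write $\theta=\theta_1/\theta_2$ with positive integers. For each left vertex $u$ and each map $\psi$ from left labels to $\{1,\dots,\theta_2\}$, include the test $\{(u,\alpha):\psi(\alpha)\le\theta_1\}$. A uniformly random test of $u$ thus contains each pair of $u$ independently with probability $\theta$. The system is $C$-bounded for a constant $C$.

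For a cover $\mu$, write the mass at a vertex $u$ as $1+e_u$. Then $e_u\ge0$ and $\sum_ue_u=E(\mu)$. A random test of a left vertex $u$ has mean mass $\theta(1+e_u)$. This gives (8) for large enough $C$.

If a labeling satisfies all edges, its indicator is a cover with zero excess. Exactly a fraction $\theta$ of the tests have mass one and the rest have mass zero, so (6) holds.

Now suppose that at most a fraction $\zeta^2$ of the edges can be satisfied, and let $\mu$ be a cover. Call a vertex $u$ *loose* if $e_u>\zeta/2$. There are at most $2E(\mu)/\zeta$ loose vertices. Call a left vertex *peaked* if it is not loose and has a label $\alpha$ of mass at least $\zeta$, and assign it such a label. For each neighbor $w$ of a peaked vertex $u$, row (10) gives

$$\mu_{(w,\pi_{uw}(\alpha))}\ge1-(1+e_u-\zeta)\ge\zeta/2.$$

A right vertex that is not loose has at most $3/\zeta$ labels of mass at least $\zeta/2$. Assign it one of these uniformly at random, if there is one. Each edge from a peaked vertex to a non-loose vertex is then satisfied with probability at least $\zeta/3$. So these edges form at most a fraction $3\zeta$ of all edges. Let $n_0$ be the number of left vertices. By biregularity, at most $3\zeta n_0+O(E(\mu))$ of them are loose or peaked.

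For any other left vertex $u$, the mass of a random test has variance at most $\zeta(1+e_u)/4\le\zeta$. The mean of $(\mu(T)-\theta)^+$ over its tests is therefore at most $e_u+\sqrt\zeta$. For every left vertex, this mean is at most $1+e_u$. Summing,

$$\sum_T(\mu(T)-\theta)^+\le(3\zeta+\sqrt\zeta)|\mathcal T|+O(E(\mu)),$$

with a constant independent of the instance. Together with (9), this proves (7). ■

### B. Linear Costs from an Arbitrary Utility

Let $V$ be a non-constant utility on $[\underline v,\overline v]$, and put $\Delta=V(\overline v)-V(\underline v)$. A *reservoir* is a group of stations with utility $V$ that do not interfere with one another. The next lemma shows that making a large reservoir quieter has a steep and almost linear cost, whatever the shape of $V$.

*Lemma 2:* Given $\sigma_0,L>0$, there are an integer $M$, positive rationals $c<c'$, and reals $\sigma\ge\sigma_0$, $Q_0$, $G_0$ with the following properties. For $\mathbf p\in[0,1)^M$, define its *state* $z$ by

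$$\prod_j(1-p_j)=e^{-Q_0+Lz}.\tag{11}$$

1) If all $c'p_j\ge\underline v$, then $\sum_jV(c'p_j)\le G_0-\sigma Lz+1$.

2) For each $z\in\{0,1\}$, some $\mathbf p$ with state $z$ has all $cp_j\ge\underline v$ and $\sum_jV(cp_j)\ge G_0-\sigma Lz-\Delta-1$.

*Proof:* Put $q_j=-\ln(1-p_j)$ and $g(q)=V(c(1-e^{-q}))$. For $c>\overline v$, let $\underline q$ and $\overline q$ correspond to the rates $\underline v$ and $\overline v$. Take $c$ so large that $\overline q-\underline q<\Delta/\sigma_0$.

The concave envelope $\hat g$ on $[\underline q,\infty)$ is continuous and rises by $\Delta$ on $[\underline q,\overline q]$. It therefore has a derivative $\sigma\ge\sigma_0$ at some interior point $q_0$. Choose $M$ so large that $q_0-L/M\ge\underline q$ and

$$M\hat g(q_0-L/M)\ge M\hat g(q_0)-\sigma L-1.\tag{12}$$

Set $Q_0=Mq_0$ and $G_0=M\hat g(q_0)$. Then (11) reads $\sum_jq_j=Q_0-Lz$.

For part 2, put $q=q_0-Lz/M$. The point $(q,\hat g(q))$ is a convex combination of two points of the graph of $g$, with weights $\omega$ and $1-\omega$. Place $\lfloor\omega M\rfloor$ and $\lfloor(1-\omega)M\rfloor$ stations at these points. Place the remaining station, if any, between them so that the $q_j$ sum to $Mq$. The total utility is at least $M\hat g(q)-\Delta$, and (12) gives the claim.

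For part 1, let $\ell(q)=\hat g(q_0)+\sigma(q-q_0)$, so that $g\le\ell$. If $q_j\ge\overline q$, then $V(c'p_j)\le V(\overline v)\le\ell(q_j)$. Otherwise $V(c'p_j)=g(\tilde q_j)$, where $c(1-e^{-\tilde q_j})=c'p_j$. As $c'\downarrow c$, the difference $\tilde q_j-q_j$ tends to zero uniformly on $q_j\le\overline q$. For $c'$ close enough to $c$, we get $V(c'p_j)\le\ell(q_j)+1/M$ in both cases. Summing proves the claim. ■

### C. General Networks

*Theorem 2:* Let $U$ be any utility, let $V$ be any non-constant utility, and let $0<t<\rho_\infty(U)$. Networks with inelastic utility $U$ and background utility $V$ are $t$-hard. This holds even for bipartite conflict graphs in which the degrees, the ratio $N/n$, and the number of distinct capacities are bounded in terms of $U$, $V$ and $t$.

If $V(e^y)$ is concave, Theorem 1 gives loss at most $\rho_\infty(U)n$. For efficient utilities, the optimal polynomial-time loss per inelastic station is then *exactly* $\rho_\infty(U)$, unless P = NP.

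*Proof:* Write $\rho=\rho_\infty(U)$ and fix $\varepsilon>0$ with $5\varepsilon<\rho-t$. Apply Lemma 1 to $f(y)=U(e^y)$. Put

$$r=\lceil C(2+\Delta+\varepsilon)/\varepsilon\rceil,$$

and apply Lemma 2 with $\sigma_0=r\Gamma/L$. Let $\gamma=\min\{\gamma_0,1/(\sigma L)\}$. Finally, choose a rational $\delta\in(0,1)$ with

$$c'(1-\delta)^{Cr+1}>c,\qquad V\big(\underline v/(1-\delta)^2\big)\le V(\underline v)+\varepsilon.\tag{13}$$

*Construction.* Each $k\in\mathcal K$ has a reservoir of $M$ stations of capacity $c'$. Denote its state by $z_k$.

A *listener* is a station specified by a set $S\subseteq\mathcal K$ and a level $b$. It is adjacent to all stations in the reservoirs of $S$. Its capacity $c_i$ is a rational, depending only on $b$ and $|S|$, with

$$b<\ln(c_i\delta^2)-|S|Q_0\le b+L\gamma.\tag{14}$$

We use three kinds of listeners:

- for each test $T$, $r$ inelastic listeners with $S=T$ and $b=a$;
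- for each row $R$, one background listener with $S=R$ and $b=\ln\underline v-L$;
- for each $k$, one background listener with $S=\{k\}$ and $b=\ln\underline v$.

Each listener $i$ also has a *guard* $i'$. This is a background station of capacity $\underline v/(1-\delta)^2$, adjacent only to $i$.

There are no other edges, so the graph is bipartite and has bounded degree. There are $n=r|\mathcal T|$ inelastic stations and $m=|\mathcal K|+|\mathcal R|$ background listeners. Since $m\le Cn/r$,

$$m(2+\Delta+\varepsilon)\le\varepsilon n,\qquad N\le2n+(M+2)Cn/r.\tag{15}$$

By (11), the log-rate of a listener is

$$y_i=\ln\big(c_ip_i(1-p_{i'})\big)-|S|Q_0+Lz(S).\tag{16}$$

Define the reference value

$$\Theta_0=|\mathcal K|G_0-\sigma LB+nf_0+(n+2m)V(\underline v).$$

*YES case.* Let $\mu$ be the $0/1$ cover of Lemma 1. Put reservoir $k$ in state $\mu_k$ using part 2 of Lemma 2. Give every listener probability $\delta$ and every guard probability $1-\delta$.

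Each guard has rate $\underline v$. A reservoir station has at most $Cr+1$ neighbors, so by (13) its rate exceeds $cp_j$. By (14) and (16), each listener has $y_i>b+L\mu(S)$. All constraints therefore hold. Lemma 2, (6) and (15) give

$$\mathrm{OPT}\ge\Theta_0+(\rho-\varepsilon)n-|\mathcal K|(\Delta+1)\ge\Theta_0+(\rho-2\varepsilon)n.$$

*NO case.* Let $\mathbf p$ be feasible. No reservoir station has probability one, since it is adjacent to a listener. Each guard's constraint gives $p_{i'}(1-p_i)\ge(1-\delta)^2$. By the Cauchy–Schwarz inequality,

$$\sqrt{p_i(1-p_{i'})}+\sqrt{(1-p_i)p_{i'}}\le1.$$

Hence $p_i(1-p_{i'})\le\delta^2$, and so $y_i\le b+L(z(S)+\gamma)$.

The minimum rates of the background listeners now imply $z_k\ge-\gamma$ and $z(R)\ge1-\gamma$. Thus $\mu_k=z_k+\gamma$ defines a cover. By (7), the inelastic stations have total utility at most

$$(f_0+\varepsilon)n+r\Gamma E(\mu).$$

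By part 1 of Lemma 2 and $\sigma L\gamma\le1$, the reservoirs have total utility at most

$$|\mathcal K|(G_0+2)-\sigma LB-\sigma LE(\mu).$$

The two excess terms have a non-positive sum, because $\sigma L\ge r\Gamma$ and $E(\mu)\ge0$. A background listener has utility at most $V(\underline v)+\Delta$. A guard has at most $V(\underline v)+\varepsilon$, by (13). Therefore

$$F(\mathbf p)\le\Theta_0+2\varepsilon n+m(2+\Delta+\varepsilon)\le\Theta_0+3\varepsilon n.$$

The two cases differ by at least $(\rho-5\varepsilon)n>tn$. This leaves room to replace the real constants in $\Theta_0$ by fixed rationals.

*Strict feasibility.* For any instance, apply the YES assignment to the cover $\mu\equiv1$. All constraints are strict except those of the guards. Raise the guards' probabilities slightly and round all probabilities to rationals. Only finitely many types of constraint occur, so this perturbation can be fixed independently of the instance. ■

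### D. Networks with Few Interferers

A *weighted proportionally fair* station has utility $w\ln x$, with $w>0$, on its rate interval. Its envelope gap is zero for every $D$. With such background traffic, Theorem 1 gives loss at most $\rho_D(U)n$. This is again optimal.

*Theorem 3:* Let $2\le D<\infty$, let $U$ be any utility, and let $0<t<\rho_D(U)$. Consider networks with $|\mathcal I_i|\le D$, possibly one-way interference, inelastic utility $U$, and weighted proportionally fair background stations. They are $t$-hard, even with $N=O(n)$ and two fixed background utilities.

*Proof:* Write $\rho=\rho_D(U)$ and fix $\varepsilon>0$ with $5\varepsilon<\rho-t$. Apply Lemma 1 to $f=U\circ\phi_D^{-1}$. Choose a rational $\gamma\in(0,1)$ with $2\gamma\le\gamma_0$ and $3C\Gamma\gamma\le\varepsilon$. Let $\delta>0$ be a sufficiently small rational constant, chosen last.

*Construction.* Each $k\in\mathcal K$ has a *source*, with utility $(\Gamma/\delta)\ln x$ on $[1/2,1]$. All other background stations have utility $\ln x$ on $[1,1+\delta]$.

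Each row or test $S=\{k_1,\dots,k_d\}$ has a chain of *adders* $(S,0),\dots,(S,d)$. Write the probability of each source and adder as $(1-\delta z)/2$, and let $z_S$ denote the variable of the last adder of $S$.

Each row has a *checker*. Each test has a *guard*, an inelastic station with probability $\delta u_0$, and $D$ *blockers* with probabilities $1-\delta u_1,\dots,1-\delta u_D$. The interferers and capacities are as follows.

| Station | Interferers | Capacity | Implied by the minimum rate |
|---|---|---|---|
| source $k$ | none | $2$ | |
| adder $(S,0)$ | none | $2(1+\gamma\delta)$ | $z_{S,0}\le\gamma$ |
| adder $(S,l)$ | adder $(S,l-1)$, source $k_l$ | $8(1+\gamma\delta)$ | $z_{S,l}\le z_{S,l-1}+z_{k_l}+\gamma$ |
| checker of $R$ | last adder of $R$ | $2(1+(\gamma-1)\delta)$ | $z_R\ge1-\gamma$ |
| blocker $j$ of $T$ | last adder of $T$ | $2(1+(a/L+\gamma)\delta)$ | $u_j\le a/L+z_T+\gamma$ |
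| guard of $T$ | last adder and inelastic station of $T$ | $2(1+(a/L+\gamma)\delta)$ | $u_0\le a/L+z_T+\gamma$ |
| inelastic station of $T$ | blockers of $T$ | $(L/\delta)^{D+1}$ | |

To verify the last column, note that each of these rates is at most a product of non-negative factors $1+\delta t_l$. If the product is at least one, then $\sum_lt_l\ge0$, since $1+x\le e^x$. We have $n=|\mathcal T|$ and $N\le C'n$, where $C'$ does not depend on $\delta$. Put $\Theta_0=nf_0-\Gamma B$.

*YES case.* Set $z_k=\mu_k$, and let the adders carry the exact partial sums. Set $u_0=\dots=u_D=a/L+\mu(T)$. Give checkers and guards probability one.

Every background station other than a source has rate at least $1+\gamma\delta-O(\delta^2)>1$. The inelastic station of $T$ has rate $(a+L\mu(T))^{D+1}$. The sources have total utility $B(\Gamma/\delta)\ln(1-\delta)\ge-\Gamma B(1+\delta)$. Since $B\le|\mathcal K|\le Cn$, inequality (6) gives

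$$\mathrm{OPT}\ge\Theta_0+(\rho-2\varepsilon)n$$

for small $\delta$. The same assignment with $\mu\equiv1$ is strictly feasible in every instance.

*NO case.* Given a feasible point, put $\mu_k=z_k^++3\gamma$. For a set $S$ of size $d$, the adder inequalities give

$$z_S\le\mu(S)-(2d-1)\gamma.$$

Rows have $d\ge1$, so the checkers make $\mu$ a cover. For tests, $z_T\le\mu(T)+\gamma$. The rate $x$ of the inelastic station of $T$ therefore satisfies

$$\phi_D(x)=L(u_0\cdots u_D)^{1/(D+1)}\le a+L(\mu(T)+2\gamma).$$

Source $k$ has utility at most $-\Gamma z_k^+=-\Gamma(\mu_k-3\gamma)$. Every other background station has utility at most $\delta$. Adding these bounds to (7), the excess terms cancel, and

$$F(\mathbf p)\le\Theta_0+\varepsilon n+3\Gamma\gamma|\mathcal K|+\delta N\le\Theta_0+3\varepsilon n$$

for small $\delta$. The two cases again differ by at least $(\rho-5\varepsilon)n>tn$. ■

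## V. NETWORKS WITH A SINGLE UTILITY

### A. A Dichotomy

*Corollary 1:* Suppose all stations have the same utility $U$.

1) If $U(e^y)$ is concave and $U$ is efficient, problem (2) can be solved to any accuracy in polynomial time.

2) If $U(e^y)$ is not concave, there is $t_U>0$ such that guaranteeing loss at most $t_UN$ is NP-hard, even on bipartite conflict graphs of bounded degree. If also $U\ge0$, there is no polynomial-time approximation scheme unless P = NP.

*Proof:* Part 1 follows from Theorem 1 and is the convexity result of [1]. In part 2, $\rho_\infty(U)>0$ and $U$ is non-constant. Apply Theorem 2 with $V=U$, and use $N=O(n)$. The last claim follows from $\mathrm{OPT}\le N\max U$. ■

### B. Second-Order Loss

The background stations in Theorem 2 outnumber the inelastic ones by a constant factor. They cannot be omitted in general. With a shared utility close to the logarithm, the relaxation performs much better than its envelope gap suggests.

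*Theorem 4:* Let $0<\nu\le1/2$, and suppose all stations have the same utility $U$.

1) Suppose all difference quotients of $f(y)=U(e^y)$ on its interval lie in $[1,1+\nu]$. Then in any network, every maximizer of (4) with $D=\infty$ has loss at most $24\nu^2N$.

2) Let $U(x)=\ln x+\nu(\ln x-1)^+$ on $[1,e^2]$. This utility satisfies the hypothesis of part 1 and has $\rho_\infty(U)=\nu/2$. Guaranteeing loss at most $c_0\nu^2N$ is NP-hard, where $c_0>0$ is an absolute constant.

*Proof:* 1) Let $\mathbf p^*$ be a maximizer, with log-rates $y_i^*$. By strong duality, there are supergradients $\lambda_i\ge0$ of $\hat f$ at $y_i^*$ such that $\mathbf p^*$ maximizes $\sum_i\lambda_i\ln s_i$ among points with positive rates. Here $\hat f=-\infty$ to the left of its interval. On the interval, its slopes lie in $[1,1+\nu]$.

Fix a feasible $\mathbf p$, with log-rates $y_i$. We choose $\lambda_i'=t_i\lambda_i$, with $|t_i-1|\le\nu$, so that

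$$f(y_i)-f(y_i^*)\le\lambda_i'(y_i-y_i^*).\tag{17}$$

If $y_i^*$ is interior to the interval, take $\lambda_i'=1+\nu$ when $y_i\ge y_i^*$, and $\lambda_i'=1$ otherwise. If it is not interior, then $f(y_i^*)=\hat f(y_i^*)$, so $t_i=1$ works.

Call station $i$ *heavy* if $\lambda_i>3$. A heavy station is at its minimum rate, so every $t_i\in[1-\nu,1+\nu]$ satisfies (17). Define $\Lambda_j'$ from $\boldsymbol\lambda'$ as in (5). For the heavy stations with $\Lambda_j>0$, choose the $t_j$ simultaneously so that $t_j=\Lambda_j'/\Lambda_j$. Brouwer's theorem allows this, because each right side is an average of the $t_i$.

Summing (17) gives

$$F(\mathbf p)-F(\mathbf p^*)\le\sum_j\left[\lambda_j'\ln\frac{p_j}{p_j^*}+\Lambda_j'\ln\frac{1-p_j}{1-p_j^*}\right],$$

where terms with zero coefficients are omitted. If $\Lambda_j=0$, then $\lambda_j=0$ or $p_j^*=1$, and the $j$th summand is non-positive. Otherwise $\lambda_j>0$ and (5) holds. The summand is then largest at $p_j'=\lambda_j'/(\lambda_j'+\Lambda_j')$. Using $\ln x\le x-1$, it is at most

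$$(\lambda_j'+\Lambda_j')\frac{(p_j'-p_j^*)^2}{p_j^*(1-p_j^*)}=\frac{\lambda_j\Lambda_j}{\lambda_j'+\Lambda_j'}\left(t_j-\frac{\Lambda_j'}{\Lambda_j}\right)^2.$$

This is zero for heavy stations. For the others, it is at most $4\nu^2\lambda_j/(1-\nu)\le24\nu^2$.

2) Apply Lemma 1 to $h(y)=(y-1)^+$ on $[0,2]$, whose gap is $1/2$, with $\varepsilon=1/20$. All resulting constants are absolute. We have $f(y)\le y+\nu h(y)$, with equality on $[0,2]$. Using (8), inequalities (6) and (7) therefore hold for $f$ with $\rho=\nu/2$ and $\varepsilon=0.06\nu$, after replacing $\gamma_0$ by $\min\{\gamma_0,\nu/200\}$ and $\Gamma$ by $\Gamma+LC$.

Run the construction of Theorem 2 with these data and $V=U$. It has $r=O(1/\nu)$ and $\sigma_0=O(r)$. Its two cases differ by at least $(\rho-5\varepsilon)n=0.2\nu n$.

It remains to bound $M$. In Lemma 2, take $c=\lceil3\sigma_0/2\rceil+8$, and let $q_0$ correspond to the rate $3/2$. The function $U$ lies below its tangent at $3/2$, because $(1+\nu)/e<2/3$. Since $c(1-e^{-q})$ is concave, $g$ lies below its tangent at $q_0$. Hence $\hat g(q_0)=g(q_0)$ and $\sigma=2c/3-1\ge\sigma_0$.

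Moreover, $q_0-\underline q\ge1/(2c)$, and $|g''|\le c^2$ on $[\underline q,q_0]$. As $L\le2$, Taylor's theorem gives (12) with $M=2c^2=O(r^2)$. By (15), $N=O(n/\nu)$. The two cases thus differ by $\Omega(\nu^2N)$. ■

## VI. EVALUATION OF THE THRESHOLDS

Consider the sigmoid $U(x)=x^2/(x^2+20)$ used in [2], with $x^{\min}=10^{-4}$ and $x^{\max}\ge22$. Its logarithmic envelope begins with a chord whose slope is the critical price $0.078$ reported there. The chord is farthest from the graph at $x\approx0.92$, which gives $\rho_\infty(U)\approx0.67$. In the setting of Theorem 2, the unavoidable worst-case loss per inelastic station is thus about two thirds of the utility's full range. With two interferers per station, $\rho_2(U)$ is about one third.

Corollary 1 also classifies both utility families of [2] when they are shared by all stations, assuming P ≠ NP. The sigmoid $x^a/(k+x^a)$ is tractable exactly when $(x^{\min})^a\ge k$, that is, when the minimum rate already secures utility $1/2$. The shifted $\alpha$-fair utility, with derivative $(1+x)^{-\alpha}$, is tractable exactly when $\alpha>1$ and $x^{\min}\ge1/(\alpha-1)$. In particular, the concave utility $\ln(1+x)$ is hard to approximate on every rate interval of positive length.

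## VII. CONCLUSIONS

For multi-cell Aloha with positive minimum rates and elastic traffic that is concave in the log-rate, the envelope gap is the exact worst-case computational cost of an inelastic station, unless P = NP. The logarithmic dual method attains it on general networks. The envelope in $x^{1/(D+1)}$ attains it on the networks of Theorem 3. Our lower bounds use general interference patterns, and do not apply to a single cell or to geometrically restricted layouts. For a single shared utility, we have located the boundary of tractability, but the exact loss per station remains open.
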